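# On the necessity of flatness for arbitrarily fast tracking of globally Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlinear systems can track all their trajectories at every exponential rate, using causal controllers whose overshoot may depend on the rate but not on the reference. For smooth systems with fixed input directions and a globally Lipschitz drift, we prove that this is possible only if the system is differentially flat on an open dense set. The number of inputs is arbitrary. If the derivative of the error must decay as well, the two structural hypotheses become necessary, and a rank test on the convex hull of the Jacobians completes a necessary and sufficient condition. Under the same requirement, we show that for small-time controllable systems of this class, static damping injection in a constant norm approaches the best rate of any causal controller. In an example this rate is computed exactly.

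## 1 Introduction

A linear system can track its trajectories at any prescribed rate exactly when it is controllable [18]. For nonlinear systems, the classical way to assign the rate is to linearize by static or dynamic feedback, which differential flatness makes possible [9]. This is a demanding property of the plant, and one would like to know whether it is needed by the task or only by the method.

Contraction analysis [12] suggests that it might be avoided. Manchester and Slotine [13] showed that a control contraction metric (CCM) suffices for exponential tracking of all trajectories, and that some systems with a CCM are not feedback linearizable. A Finsler version is given in [7]. Necessary conditions have been sought in the form of metrics, for incremental stability in [1] and for tracking by Yi, Wang and Manchester [19]. The latter derive a CCM and a dual detectability condition from an incremental Lyapunov function. They also argue that relative degree and dynamic extension are inessential to universal tracking, and they point to an analogy with uniform observability, which is known to force a triangular structure [10].

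In this paper we show that, for globally Lipschitz systems, linearizability cannot be avoided once the rate is to be freely assigned. No Lyapunov function, metric or regularity of the controller is presupposed. There are three contributions.

1) Suppose that the input directions are fixed and that the drift is globally Lipschitz modulo these directions. Then causal tracking at every rate implies flatness, with linear flat outputs, around each point of an open dense set (Proposition 1). In particular, such a system is flat on an open dense set if it has a uniformly bounded strong CCM at every rate.

2) Suppose also that the system is small-time controllable, and require the derivative of the error to decay. Then the best causal rate is determined by constant norms, and static feedback approaches it (Proposition 2).

3) Under the same requirement on the derivative, we characterize tracking at every rate among all smooth control-affine systems with a full-rank input matrix (Proposition 3). With one input it forces global feedback linearizability.

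The closest techniques come from robust linear control. Replacing the Jacobian by an arbitrary element of its convex hull is known as global linearization [5], and is usually regarded as conservative; see [16] for a comparison of parameter-varying designs with CCMs. For uncertain linear systems, contractive convex sets, their smoothing and the associated gradient feedback are developed in [2, 4], and gain scheduling is compared with robust feedback in [3]. Structural criteria are known for quadratic stabilizability [17] and for arbitrarily fast stabilization of discrete-time switched systems [14]. In those problems the uncertainty is free by definition, whereas the Jacobian of a nonlinear plant is tied to its state. Our main step is to prove that fast tracking itself allows the reference to select the Jacobian freely.

Section 2 formulates the problem and Section 3 proves the necessity of flatness. Section 4 treats optimal rates and sufficiency. Section 5 contains examples, including counterexamples when causality or the Lipschitz bound is dropped, and Section 6 concludes.

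**Notations.** Vector fields are $C^\infty$, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. We write $\operatorname{co}$ for the convex hull and $B^\dagger=(B^\top B)^{-1}B^\top$.

## 2 Preliminary

We study the system
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $\operatorname{rank}B(x)=m<n$. A *trajectory* is an absolutely continuous solution with integrable input. A *reference* $x_d$ is a smooth trajectory on some interval $[0,T]$, with input $u_d$. The tracking error is $z=x-x_d$.

**Definition 1.** A *causal controller* assigns to each $x_0$ and each reference a trajectory on the same interval with $x(0)=x_0$, in such a way that restricting the reference to $[0,t]$ restricts the response. It *tracks at rate* $\lambda>0$ if there is an $R$ such that
$$|z(t)|\le Re^{-\lambda t}|z(0)|$$
for all $x_0$, all references and all $t$. It does so *with bounded effort* if $|\dot z(t)|$ obeys the same bound almost everywhere.

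This covers deterministic static, dynamic, sampled and open-loop laws, including those that use derivatives of $u_d$. When $B$ is constant and $f$ is globally Lipschitz, bounded effort amounts to an exponential bound of the same form on $u-u_d$.

**Definition 2.** The system is *flat at $x^0$ with linear output* $y=Cx\in\mathbb R^m$ if there are a neighbourhood $U$ of $x^0$, an open set $\mathcal Y\subset\mathbb R^{m(r+1)}$ and a smooth map $\Gamma:\mathcal Y\to U$ with the following property. The map $x(\cdot)\mapsto Cx(\cdot)$ is a bijection from the smooth trajectories in $U$ onto the smooth curves with $(y,\dots,y^{(r)})\in\mathcal Y$, and its inverse is $x=\Gamma(y,\dots,y^{(r)})$.

A flat system is locally linearizable by dynamic feedback [9].

**Problem Formulation.** Determine the systems (1) that are *trackable at every rate*, meaning that for each $\lambda>0$ some causal controller tracks at rate $\lambda$. The controller and $R$ may depend on $\lambda$ in any way.

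**Assumption 1.** The subspace $\mathcal B=\operatorname{im}B(x)$ is independent of $x$. With $P$ the orthogonal projector onto $\mathcal B^\perp$, the Jacobian $A(x)$ of $g=Pf$ satisfies $|A(x)|\le L$ for all $x$.

Under this assumption the trajectories of (1) are the solutions of
$$\dot x=g(x)+v,\qquad v\in\mathcal B. \tag{2}$$
Let $\varphi_t$ be the flow of $g$. Let $\mathcal J$ be the closure of $\{A(x):x\in\mathbb R^n\}$, and put $\mathcal A=\operatorname{co}\mathcal J$. Both sets are compact.

**Definition 3.** A set $\mathcal M$ of matrices *passes the rank test* if the subspaces
$$W_0=\mathcal B,\qquad W_{j+1}=\bigcap_{A\in\mathcal M}(W_j+AW_j) \tag{3}$$
satisfy $W_{n-m}=\mathbb R^n$.

For a single matrix this is Kalman's condition. If $\mathcal M$ fails the test, the increasing chain (3) stops at some $W\ne\mathbb R^n$. Taking orthogonal complements shows that $Q=W^\perp$ is the sum over $A\in\mathcal M$ of the spaces $\{q\in Q:A^\top q\in Q\}$. Hence the nonzero space $Q\subset\mathcal B^\perp$ has a basis of unit vectors $q_i$ such that
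$$A_i^\top q_i\in Q\quad\text{for some }A_i\in\mathcal M. \tag{4}$$

## 3 Main Results of Necessary Conditions

Assumption 1 holds throughout this section. We first identify the displacements that a reference can make almost instantly. We then use them to build references that no causal controller can follow quickly.

### 3.1 Fast Motions of the Reference

Let $\tau(x,p)$ be the infimum of the times $t$ such that $p$ lies in the closure of the set reachable from $x$ in time at most $t$. It is lower semicontinuous in $p$. Two solutions of (2) satisfy
$$|x(t)-x'(t)|\le e^{Lt}\big(|x(0)-x'(0)|+\|v-v'\|_{L^1}\big).$$
Hence $\tau$ obeys the triangle inequality. Moreover, approximate steering can always be done with a smooth $v$ that vanishes near both ends of its interval, and such inputs concatenate to give references. Define
$$S=\{d:\ \tau(x,x+\alpha d)=0\ \text{ for all }x\in\mathbb R^n,\ \alpha\in\mathbb R\}.$$
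This is a linear subspace. We call the system *small-time controllable* if $S=\mathbb R^n$, that is, if any state can be steered arbitrarily close to any other in arbitrarily short time.

We will use the following consequence of Gronwall's inequality. If curves $\xi_t$ on $[0,t]$ start at $x$, and $c$ is independent of $t$, then
$$|\dot\xi_t-d/t|\le c(1+|\xi_t|)\quad\Longrightarrow\quad\lim_{t\to0}\xi_t(t)=x+d. \tag{5}$$
Taking $v=d/t$ in (2) shows that $\mathcal B\subset S$. The next proof uses the saturation technique of Jurdjevic and Kupka [11].

**Lemma 1.** The space $S^\perp$ has a basis of unit vectors $q_i$ such that each $q_i^\top g$ is bounded below on $S$.

*Proof.* Put $\mathcal C=\operatorname{co}g(S)+S$, and let $K$ be the set of $q$ for which $w\mapsto q^\top w$ is bounded below on $\mathcal C$. Since $K\subset S^\perp$, it suffices to prove $K^\perp\subset S$.

Write $w\in\mathcal C$ as $s_0+\sum_l\mu_lg(s_l)$, with $s_0,s_l\in S$ and convex weights $\mu_l$. The field
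$$G_w(x)=s_0+\sum_l\mu_l\,g(x+s_l)$$
satisfies $|G_w(x)-w|\le L|x|$. The flow of the constant field $s_0$ costs no time as measured by $\tau$. The time-$t$ flow of $\mu_lg(\cdot+s_l)$ is $x\mapsto\varphi_{\mu_lt}(x+s_l)-s_l$, which costs at most $\mu_lt$. All these fields are globally Lipschitz. The Lie–Trotter product formula and lower semicontinuity therefore show that the flow $\phi^w_t$ of $G_w$ satisfies $\tau(x,\phi^w_t(x))\le t$.

Now let $d\in K^\perp$. The closure of $\mathcal C$ is an intersection of half-spaces with normals in $K$, so it is invariant under translation along $d$. For each $t>0$ choose $w_t\in\mathcal C$ with $|w_t-g(0)-d/t|\le1$. By (5), $\phi_t^{w_t}(x)\to x+d$ as $t\to0$, and thus $\tau(x,x+d)=0$. The same holds for every multiple of $d$, so $d\in S$. ∎

### 3.2 A Speed Limit for Causal Controllers

Let $\pi$ be the orthogonal projector onto $S^\perp$. In the next proof the reference repeatedly moves to a point at which the controller has almost no influence on the largest of several components of the error.

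**Lemma 2.** Let $q_1,\dots,q_k$ be unit vectors forming a basis of a nonzero subspace $Q\subset\mathcal B^\perp$. Suppose that for every $\varepsilon>0$ there is a $c$ such that, for all $x$ and $i$, some point $p$ satisfies
$$p\in x+S,\qquad |p|\le c(1+|\pi x|),\qquad\operatorname{dist}(A(p)^\top q_i,Q)\le\varepsilon. \tag{6}$$
Then the system is not trackable at every rate.

*Proof.* Put $N(z)=\max_i|q_i^\top z|$. Choose $\kappa$ such that the orthogonal projection of any $z$ on $Q$ has length at most $\kappa N(z)$, and set $\Lambda=L\kappa$. At a point satisfying (6),
$$|q_i^\top A(p)z|\le\Lambda N(z)+\varepsilon|z|. \tag{7}$$
Let a causal controller track at rate $\lambda$ with constant $R$. We show that $\lambda\le\Lambda$.

Fix $T,\varepsilon>0$, and divide $[0,T]$ by times $t_j=jh$, with $h<1$ and $\Lambda h<1$. Take $x_d(0)=0$ and $x_0=\rho q_1$ with $\rho>0$. Then $N(z(0))=\rho$, and $|z(t)|\le R\rho$ for any reference.

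Suppose that the reference has been built on $[0,t_j]$. By causality $z(t_j)$ is already determined. Choose $i$ with $|q_i^\top z(t_j)|=N(z(t_j))$, and let $p_j$ satisfy (6) for this $i$ and $x=x_d(t_j)$. In time less than $h^2$, steer the reference to within $h$ of $p_j$. Then apply $v=0$ until $t_{j+1}$. There is a $c_1$, depending only on $g$, such that
$$|x_d(t)-p_j|\le c_1h(1+|p_j|)\qquad\text{on }I_j=[t_j+h^2,t_{j+1}]. \tag{8}$$
Since $\pi p_j=\pi x_d(t_j)$, we obtain
$$1+|\pi x_d(t_{j+1})|\le\big(1+c_1(1+c)h\big)\big(1+|\pi x_d(t_j)|\big).$$
Thus all the $p_j$ lie in a ball whose radius is independent of $h$ and $\rho$. By (8) and the uniform continuity of $A$ on bounded sets, for all sufficiently small $h$ and $\rho$,
$$|g(x_d+z)-g(x_d)-A(p_j)z|\le\varepsilon|z|\qquad\text{on each }I_j. \tag{9}$$

As $Q\perp\mathcal B$, we have $q_l^\top\dot z=q_l^\top(g(x_d+z)-g(x_d))$ for every $l$. Hence $|q_l^\top\dot z|\le LR\rho$ throughout, and $N(z(t))$ is Lipschitz with this constant. On $I_j$, (7) and (9) give the better bound
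$$|q_i^\top\dot z|\le\Lambda N(z(t_j))+\Lambda LR\rho h+2\varepsilon R\rho$$
for the chosen index $i$. Integrating over $[t_j,t_{j+1}]$,
$$N(z(t_{j+1}))\ge(1-\Lambda h)N(z(t_j))-2\varepsilon R\rho h-(1+\Lambda)LR\rho h^2 .$$
Iterating and dividing by $\rho$,
$$Re^{-\lambda T}\ge(1-\Lambda h)^{T/h}-2\varepsilon RT-(1+\Lambda)LRTh .$$
Let $h\to0$ and then $\varepsilon\to0$. This gives $Re^{-\lambda T}\ge e^{-\Lambda T}$ for all $T$, so $\lambda\le\Lambda$. ∎

### 3.3 Flatness is Necessary

We can now prove the main result.

**Proposition 1.** Suppose that (1) satisfies Assumption 1 and is trackable at every rate. Then

**N1)** the system is small-time controllable;

**N2)** the set $\mathcal J$ passes the rank test;

**N3)** the system is flat, with a linear output, at each point of an open dense subset of $\mathbb R^n$.

*Proof.* *N1.* Suppose that $S\ne\mathbb R^n$, and take the basis of $Q=S^\perp$ given by Lemma 1. Fix $x$, $i$ and $\varepsilon$, and put $\xi=\pi x$ and $\beta_i=\inf_Sq_i^\top g$. On $\xi+S$ we have $q_i^\top g\ge\beta_i-L|\xi|$. Therefore $q_i^\top g(\xi+s)+\varepsilon|s|$ attains its minimum over $s\in S$. Comparison with $s=0$ shows that a minimizer satisfies
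$$\varepsilon|s|\le q_i^\top g(0)-\beta_i+2L|\xi| .$$
At $p=\xi+s$, minimality implies that the component in $S$ of the gradient $A(p)^\top q_i$ has length at most $\varepsilon$. So (6) holds, and Lemma 2 gives a contradiction.

*N2.* If $\mathcal J$ fails the test, take $Q$, $q_i$ and $A_i\in\mathcal J$ as in (4). Given $\varepsilon$, choose points $p_i$ with $|A(p_i)-A_i|\le\varepsilon$. Since $S=\mathbb R^n$, they satisfy (6) for every $x$, with $c=\max_i|p_i|$. This again contradicts Lemma 2.

*N3.* Let $W_0\subsetneq\dots\subsetneq W_r=\mathbb R^n$ be the chain (3) for $\mathcal J$. Choose linear coordinates in blocks, $x=(x_0,\dots,x_r)$, such that $W_j=\{x_{j+1}=\dots=x_r=0\}$, and split $g$ accordingly. In this part of the proof, subscripts denote blocks. The trajectories are the curves satisfying
$$\dot x_j=g_j(x),\qquad j=1,\dots,r. \tag{10}$$
Define the maps
$$\Phi_j=(x_r,g_r,\dots,x_{j+1},g_{j+1}),\qquad\Psi_j=(\Phi_j,x_j),\qquad 0\le j\le r,$$
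with $\Phi_r$ empty. Then $\Phi_{j-1}=(\Psi_j,g_j)$, and $\Psi_0$ has rank $n$. For $j\ge1$,
$$\ker d\Psi_j=\{w\in W_{j-1}:A(x)w\in W_j\},\qquad\ker d\Phi_{j-1}=\{w\in W_{j-1}:A(x)w\in W_{j-1}\}.$$
By (3), $W_j\subset W_{j-1}+A(x)W_{j-1}$. Hence $A(x)$ induces a map from the first kernel onto $W_j/W_{j-1}$, and its null space is the second kernel. Consequently, at every point,
$$\operatorname{rank}d\Phi_{j-1}=\operatorname{rank}d\Psi_j+\dim x_j. \tag{11}$$
That is, the differentials of all the components of $g_j$ are independent modulo those of $\Psi_j$.

The set on which every $\Psi_j$ has locally constant rank is open and dense. Fix $x^0$ in it. Let $y_j$ be a maximal family of components of $x_j$ whose differentials at $x^0$ are independent modulo those of $\Phi_j$. By (11) and descending induction, the differentials of
$$(y_r,g_r,\dots,y_{j+1},g_{j+1},y_j)$$
form a basis of the row space of $d\Psi_j$ at $x^0$. By constancy of rank, they also do so nearby.

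For $j=0$ these functions form a chart, which we restrict to a coordinate box. The blocks $g_1,\dots,g_r$ have $n-m$ components in total, so $y=(y_0,\dots,y_r)$ has exactly $m$. Since $dx_j$ belongs to the row space of $d\Psi_j$, the inverse of the chart has the triangular form $x_j=\chi_j(y_r,g_r,\dots,y_{j+1},g_{j+1},y_j)$. By (10), every smooth trajectory in the chart satisfies
$$x_j=\chi_j(y_r,\dot x_r,\dots,y_{j+1},\dot x_{j+1},y_j),\qquad j=r,\dots,0. \tag{12}$$
Successive substitution expresses $x_j$ as a smooth function of $y,\dots,y^{(r-j)}$. This defines $\Gamma$ on the open set $\mathcal Y$ of jets for which all the arguments in (12) lie in the box.

Conversely, take a smooth curve $y(\cdot)$ with jets in $\mathcal Y$ and define $x(\cdot)$ by (12). Then $x(t)$ is the point with chart coordinates $(y_r,\dot x_r,\dots,y_1,\dot x_1,y_0)$. Hence its output is $y(t)$, and (10) holds. ∎

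The following corollary is a partial converse to the fact that feedback linearizable systems have CCMs [13].

**Corollary 1.** Let Assumption 1 hold. Suppose that for every $\lambda>0$ there is a strong CCM of rate $\lambda$. That is, there is a smooth metric $M(x)$, bounded above and below by positive multiples of $I$, for which the columns of $B$ are Killing fields and
$$w\ne0,\quad w^\top MB=0\quad\Longrightarrow\quad w^\top\Big(\partial_fM+2M\frac{\partial f}{\partial x}+2\lambda M\Big)w<0,$$
where $\partial_fM$ is the derivative of $M$ along $f$. Then N1–N3 hold.

*Proof.* By [13, Theorem 1 and Section III-A], such a metric gives an open-loop controller that tracks at rate $\lambda$, with $R$ determined by the bounds on $M$. That controller propagates a path from $x_d(0)$ to $x(0)$ forward in time using the current value of $u_d$, so it is causal. Proposition 1 applies. ∎

**Remark 1.** Lemma 2 uses only arbitrarily small initial errors in $\mathcal B^\perp$, and it differentiates only $Pz$. Proposition 1 therefore also holds for tracking in a tube of fixed radius around the references. It also applies to a non-affine system $\dot\xi=F(\xi,\nu)$ with $F$ smooth and globally Lipschitz. In that case one takes $x=(\xi,\nu)$, $\mathcal B=\{0\}\times\mathbb R^m$ and $g=(F,0)$, and requires $|\xi-\xi_d|+|\nu-\nu_d|\le Re^{-\lambda t}|\xi(0)-\xi_d(0)|$.

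## 4 Further Results

We turn to tracking with bounded effort, for which the conditions can be made exact. Assumption 1 holds in Sections 4.1 and 4.2.

### 4.1 Damping Injection in a Constant Norm

A *body* is the closed unit ball $\Omega$ of a norm on $\mathbb R^n$. It is *regular* if it is strictly convex and the norm is smooth away from zero. Regular bodies are dense in the Hausdorff metric, since every norm is a limit of norms of the form $(\sum_i(l_i^\top z)^{2k}+\eta|z|^{2k})^{1/2k}$ with $\eta>0$.

Write $H(q)=\max_{z\in\Omega}q^\top z$. A *supporting pair* $(q,z)$ consists of $q\ne0$ and $z\in\Omega$ with $q^\top z=H(q)$. We consider the inequality
$$q^\top(A+\lambda I)z<0. \tag{13}$$

**Lemma 3.** Let $Q$ be a subspace. Suppose that a body satisfies (13) for all $A\in\mathcal A$ and supporting pairs such that $q\in Q$ and $A^\top q\in Q$. Then some regular body satisfies (13) for all $A\in\mathcal A$ and all supporting pairs with $q\in Q$.

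*Proof.* The case $Q=0$ is trivial. Supporting pairs with $|q|=1$ pass to Hausdorff limits of bodies, and $\mathcal A$ is compact. So both versions of (13) persist under small perturbations of the body. We may thus assume that the given body is regular, and we need not check regularity of the new one.

Let $\Sigma$ be the unit sphere of $Q$ and put $W=Q^\perp$. Let $z(q)$ be the point at which $q\in\Sigma$ supports the body. This map is continuous, odd and injective. For fixed $q$, consider the compact convex set
$$\big\{\big(\Pi_WA^\top q,\ q^\top(A+\lambda I)z(q)\big):A\in\mathcal A\big\}\subset W\times\mathbb R,$$
where $\Pi_W$ is the orthogonal projector onto $W$. By hypothesis it misses the ray $\{0\}\times[0,\infty)$. Hence some linear functional $(w,\beta)$ with $\beta\ge0$ is negative on it. Increasing $\beta$ slightly and rescaling, we may take $\beta=1$. Since $q^\top w=0$, we get
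$$q^\top(A+\lambda I)(z(q)+w)<0\qquad\text{for all }A\in\mathcal A .$$
This condition is open in $q$ and convex in $w$. A partition of unity gives a continuous solution $w:\Sigma\to W$. Replacing it by $(w(q)-w(-q))/2$ gives an odd solution.

Let $\Omega'$ be the convex hull of the points $z(q)+w(q)$, $q\in\Sigma$, together with a centred ball of positive radius less than $\min_\Sigma H$. It is a body. For $q,q'\in\Sigma$,
$$q^\top(z(q')+w(q'))=q^\top z(q')\le H(q),$$
with equality only when $q'=q$. So $q$ supports $\Omega'$ only at $z(q)+w(q)$, where (13) holds. ∎

The next lemma combines the gradient feedback of [4] with the damping injection of [19].

**Lemma 4.** Suppose that a regular body satisfies (13) for all $A\in\mathcal A$ and all supporting pairs with $q\perp\mathcal B$. Let $V$ be half the square of its norm. For large $\gamma$, the static feedback
$$u=B^\dagger(x)\big[f(x_d)+B(x_d)u_d-f(x)-\gamma\nabla V(x-x_d)\big] \tag{14}$$
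tracks at rate $\lambda$ with bounded effort.

*Proof.* Since $BB^\dagger=I-P$, the error obeys
$$\dot z=g(x_d+z)-g(x_d)-\gamma(I-P)\nabla V(z).$$
The right-hand side is globally Lipschitz in $z$ and vanishes at $z=0$. Moreover, $g(x_d+z)-g(x_d)=\bar Az$ with $\bar A=\int_0^1A(x_d+sz)\,ds\in\mathcal A$. On the boundary of the body, $(\nabla V(z),z)$ is a supporting pair. By compactness and homogeneity, for large $\gamma$,
$$\nabla V(z)^\top(A+\lambda I)z\le\gamma|(I-P)\nabla V(z)|^2\qquad\text{for all }z\text{ and all }A\in\mathcal A .$$
As $\nabla V(z)^\top z=2V(z)$, this gives $\dot V\le-2\lambda V$. The bound on $\dot z$ follows from the Lipschitz property. ∎

### 4.2 Memory is Unnecessary for the Optimal Rate

The next result says that global linearization loses nothing for small-time controllable systems. Its conditions (b) and (c) are constant-norm counterparts of the metric and dual detectability conditions in [19].

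**Proposition 2.** Suppose that (1) satisfies Assumption 1 and is small-time controllable, and let $0<\mu\le\infty$. If one of the following holds for all $\lambda\in(0,\mu)$, then so do the others.

(a) Some causal controller tracks at rate $\lambda$ with bounded effort.

(b) Some body satisfies (13) for all $A\in\mathcal A$ and all supporting pairs with $q\perp\mathcal B$.

(c) Some body satisfies (13) for all $A\in\mathcal A$ and supporting pairs such that $q\perp\mathcal B$ and $A^\top q\perp\mathcal B$.

(d) A feedback of the form (14) tracks at rate $\lambda$ with bounded effort.

*Proof.* The implications (b)⇒(c) and (d)⇒(a) are immediate, and Lemmas 3 and 4 give (c)⇒(d). For (a)⇒(b), it suffices to obtain (13) with $\le$ in place of $<$. Indeed $q^\top z>0$, so the inequality is then strict at every smaller rate.

Fix a controller as in (a). Let $E_\rho$ be the set of all vectors $e^{\lambda t}z(t)/|z(0)|$ that it produces with $0<|z(0)|\le\rho$. The set $E=\bigcap_{\rho>0}\overline{E_\rho}$ is compact and contains the unit sphere. Hence $\Omega=\operatorname{co}(E\cup-E)$ is a body.

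Let $(q,\zeta)$ be a supporting pair with $q\perp\mathcal B$ and $\zeta\in E$, and let $p\in\mathbb R^n$. Choose references $x_{d,k}$ on $[0,t_k]$, with errors $z_k$, such that
$$\rho_k=|z_k(0)|\to0,\qquad e^{\lambda t_k}z_k(t_k)/\rho_k\to\zeta .$$
Continue each reference smoothly as follows. Bring its input $v$ to zero within time $1/k$. Steer to within $1/k$ of $p$ in a further time less than $1/k$, and then keep $v=0$. In this way $x_{d,k}(t_k+s)\to\varphi_s(p)$ for $0<s\le1$. By causality, $z_k(t_k)$ is unchanged.

The curves $\zeta_k(s)=e^{\lambda(t_k+s)}z_k(t_k+s)/\rho_k$ are bounded by $R$. By bounded effort they are Lipschitz with constant $(1+\lambda)R$. A subsequence therefore converges uniformly on $[0,1]$ to a curve $\bar\zeta$ in $E$ with $\bar\zeta(0)=\zeta$. We have
$$q^\top\dot\zeta_k=q^\top(\bar A_k+\lambda I)\zeta_k,\qquad\bar A_k=\int_0^1A(x_{d,k}+\sigma z_k)\,d\sigma,$$
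with $x_{d,k}$ and $z_k$ evaluated at $t_k+s$. Since $|z_k|\le R\rho_k\to0$, dominated convergence gives
$$\frac{d}{ds}\,q^\top\bar\zeta(s)=q^\top\big(A(\varphi_s(p))+\lambda I\big)\bar\zeta(s).$$
The function $q^\top\bar\zeta(s)$ is maximal at $s=0$, so $q^\top(A(p)+\lambda I)\zeta\le0$.

Changing the signs of $q$ and $\zeta$ gives the same inequality for $\zeta\in-E$. Every point at which $q$ supports $\Omega$ is a convex combination of such points in $E\cup-E$. Finally, the inequality extends from the matrices $A(p)$ to their closed convex hull $\mathcal A$. ∎

**Remark 2.** The hypotheses hold for $\dot x=A_0x+\phi(x)+Bu$ whenever $(A_0,B)$ is controllable and $\phi$ is bounded with bounded Jacobian. Indeed, for the basis in Lemma 1, each $q_i^\top A_0s$ is bounded below on $S$ and thus vanishes there. So $S$ is $A_0$-invariant and contains $\mathcal B$, which gives $S=\mathbb R^n$.

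**Remark 3.** For a small-time controllable system, consider a uniformly bounded CCM with a differential feedback whose closed-loop matrix $A_{\rm cl}$ is bounded. The inequality $\dot M+A_{\rm cl}^\top M+MA_{\rm cl}\le0$ gives $\dot M\le cI$ along all references. Hence $M(p)\le M(x)$ for all $x$ and $p$, and the metric is constant.

### 4.3 A Necessary and Sufficient Condition

We no longer impose Assumption 1.

**Proposition 3.** The system (1) is trackable at every rate with bounded effort if and only if Assumption 1 holds and $\mathcal A$ passes the rank test. In that case every rate is achieved by a feedback (14), and N1–N3 hold.

*Proof.* *Necessity.* Let $P(x)$ be the orthogonal projector onto $(\operatorname{im}B(x))^\perp$. Given $x_0$, $p$ and a constant input $\bar u$, take the reference from $p$ with this input on a short interval. Bounded effort gives $|P(x)(f(x)-\dot x_d)|\le R|x_0-p|$ almost everywhere. Letting $t\to0$,
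$$\big|P(x_0)\big(f(x_0)-f(p)-B(p)\bar u\big)\big|\le R|x_0-p|\qquad\text{for all }\bar u .$$
Thus $P(x_0)B(p)=0$, so $P$ is constant, and $Pf$ is globally Lipschitz. This is Assumption 1. Proposition 1 now gives N1–N3, and Proposition 2 gives a body satisfying (b) for every $\lambda$.

Suppose that $\mathcal A$ fails the test. By (4) we can write $A_i^\top q_i=\sum_lc_{il}q_l$, with $A_i\in\mathcal A$ and coefficients independent of $\lambda$. For the body of rate $\lambda$, choose $i$ maximizing $H(q_i)$ and a supporting pair $(q_i,z)$. Then $|q_l^\top z|\le H(q_i)$ for all $l$, so
$$\lambda H(q_i)<-q_i^\top A_iz\le H(q_i)\sum_l|c_{il}| .$$
This is impossible for large $\lambda$.

*Sufficiency.* Fix $\lambda$, and let $W_j$ be the chain for $\mathcal A$. We claim that for each $j$ some regular body satisfies (13) for all $A\in\mathcal A$ and all supporting pairs with $q\perp W_j$. For $j=n-m$ this is vacuous. If $q\perp W_j$ and $A^\top q\perp W_j$ for some $A\in\mathcal A$, then $q$ is orthogonal to $W_j+AW_j\supset W_{j+1}$. Lemma 3 with $Q=W_j^\perp$ therefore takes the claim from $j+1$ to $j$. At $j=0$, Lemma 4 applies. ∎

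**Corollary 2.** For $m=1$ the following are equivalent.

(i) Assumption 1 holds and the system is trackable at every rate.

(ii) The system is trackable at every rate with bounded effort.

(iii) In suitable linear coordinates,
$$\dot x_i=f_i(x_1,\dots,x_{i+1})\quad(i<n),\qquad\dot x_n=f_n(x)+b(x)u,$$
where $f_1,\dots,f_{n-1}$ have bounded gradients and $|\partial f_i/\partial x_{i+1}|\ge c>0$.

Such a system is globally linearizable by static feedback.

*Proof.* Assume (i), and consider the chain for $\mathcal J$, with $W_{-1}=0$. Suppose that $\dim W_j=j+1<n$ and $AW_{j-1}\subset W_j$ for all $A\in\mathcal J$. Then each $W_j+AW_j$ has dimension at most $j+2$ and contains $W_{j+1}$, which is larger than $W_j$ by N2. So $W_{j+1}=W_j+AW_j$ for every $A\in\mathcal J$, and the induction continues. In coordinates with $W_j=\operatorname{span}(e_{n-j},\dots,e_n)$ this is the triangular form in (iii). The superdiagonal entries do not vanish on the compact set $\mathcal J$, which gives $c$.

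Under (iii), Assumption 1 holds and each superdiagonal entry has a fixed sign. Hence $\mathcal A$ passes the test. Proposition 3 gives (iii)⇒(ii)⇒(i).

Finally, the map $x\mapsto(x_1,L_fx_1,\dots,L_f^{n-1}x_1)$ of Lie derivatives is triangular, with diagonal derivatives bounded away from zero. It is thus a diffeomorphism of $\mathbb R^n$, and after a change of input it gives a chain of integrators. ∎

**Remark 4.** Bounded effort depends on the coordinates, but Corollary 2 has an invariant consequence. A single-input system is globally feedback equivalent to a controllable linear system if and only if, in some global coordinates on $\mathbb R^n$, it is trackable at every rate with bounded effort.

## 5 Examples

### 5.1 An Exact Speed Limit

For $a>0$ consider
$$\dot x_1=x_2+a\sin x_3,\qquad\dot x_2=x_3,\qquad\dot x_3=u. \tag{15}$$
The linearization frozen at any state is controllable, and Remark 2 applies. The set $\mathcal A$ consists of the maps $z\mapsto(z_2+\alpha z_3,z_3,0)$ with $|\alpha|\le a$, so $W_1=W_0$ and the test fails. We show that the supremum of the causal rates with bounded effort is
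$$\lambda^\star=\frac{\theta}{2a},\qquad\text{where }\theta-1=e^{-\theta},\quad\theta\approx1.278 .$$

Up to scaling, the covectors in condition (c) are $q(s)=(1,s,0)$ with $|s|\le a$. Put $h(s)=H(q(s))$. At a supporting point $z$, inequality (13) reads $z_2<-\lambda h(s)$, and $z_2$ is a subgradient of the convex function $h$. Hence $h(a)\le e^{-2a\lambda}h(-a)$. For a supporting point of $q(-a)$, symmetry of the body gives
$$-h(a)\le q(a)^\top z=h(-a)+2az_2\le(1-2a\lambda)h(-a).$$
So $2a\lambda-1\le e^{-2a\lambda}$, which means $\lambda\le\lambda^\star$.

Conversely, let $0<\lambda<\lambda^\star$ and put $z(s)=e^{-\lambda s}(1+\lambda s,-\lambda,0)$. Since $|1-d|<e^{-d}$ for $0<|d|<\theta$, we have
$$|q(s')^\top z(s)|<e^{-\lambda s'}=q(s')^\top z(s')$$
for distinct $s,s'\in[-a,a]$. The convex hull of the points $\pm z(s)$ and a small centred ball is thus supported by $q(s)$ only at $z(s)$. There $z_2=-\lambda h(s)$, so (c) holds at all smaller rates.

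For an ellipsoid, $h(s)^2$ is proportional to $(s-s_0)^2+b^2$. The inequality at $s=a$ forces $s_0>a$, and at $s=-a$ it then gives $\lambda<1/(2a)$. By Remark 3, no uniformly bounded Riemannian CCM with bounded differential gain certifies a rate above $1/(2a)$.

### 5.2 The Role of Causality

If the future of the reference is known, (15) can be tracked at every rate. Choose $T$ and a smooth $\psi$ supported in $(0,T)$ with $\int\psi>a\int|\dot\psi|$. Let $\psi_0$ be smooth, depend linearly on $z(0)$, vanish near $T$, and satisfy $\psi_0(0)=z_2(0)$ and $\dot\psi_0(0)=z_3(0)$. Impose $z_2=\psi_0+c\psi$ and $z_3=\dot z_2$.

The derivative of $z_1(T)$ with respect to $c$ is at least $\int\psi-a\int|\dot\psi|>0$. So some $c=O(|z(0)|)$, uniformly in the reference, gives $z(T)=0$. However, the distribution spanned by $(0,0,1)$ and $(a\cos x_3,1,0)$ is not involutive on any open set. Thus (15) is not linearizable by static feedback and, having one input, not by dynamic feedback either [8]. Causality cannot be omitted from Proposition 1.

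### 5.3 The Role of the Lipschitz Bound

Consider $\dot x_1=F(x)$, $\dot x_2=u$, with
$$F(x)=(1-\chi(x_1))\sinh x_2+\chi(x_1)\sigma(x_2).$$
Here $0\le\chi\le1$ is smooth, is supported in $[-2,2]$, and equals one on $[-1,1]$. The function $\sigma$ is smooth and nondecreasing, equals $\sinh$ outside $(1,4)$, and is constant on $[2,3]$.

The metric $e^{2\psi(x_1)}dx_1^2+(dx_2+k\,dx_1)^2$, with $\psi$ bounded, is a strong CCM of rate $\lambda$ if
$$\psi'F+\partial_1F-k\,\partial_2F<-\lambda .$$
On $[-2,2]\times[1,4]$ we have $F>1$ and $\partial_2F\ge0$. So the inequality holds there for all $k\ge0$ if $\psi$ is compactly supported and $\psi'$ is sufficiently negative on $[-2,2]$. Elsewhere $F=\sinh x_2$, and it holds for $k>\lambda+\sup|\psi'|$. The system is therefore trackable at every rate. It is not flat on $(-1,1)\times(2,3)$, where $\dot x_1$ is constant.

### 5.4 A System with Two Inputs

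For
$$\dot x_1=x_2+\sin x_5,\quad\dot x_2=x_4,\quad\dot x_3=x_5,\quad\dot x_4=u_1,\quad\dot x_5=u_2,$$
the chain for $\mathcal A$ is $W_0=\operatorname{span}(e_4,e_5)$, $W_1=W_0+\mathbb Re_2$ and $W_2=\mathbb R^5$. Hence (14) achieves every rate, and $(x_1,x_3)$ is a flat output. The distribution $\operatorname{span}(e_2,\,e_3+\cos x_5\,e_1,\,e_4,\,e_5)$, generated by the input fields and their brackets with the drift, is not involutive. So the system is not linearizable by static feedback [15], and flatness in N3 cannot be replaced by that property.

## 6 Concluding Remarks

For systems with fixed input directions and a drift that is globally Lipschitz modulo them, causal tracking at every rate requires flatness on an open dense set. When bounded effort is also required, a constant norm and a static feedback achieve any prescribed rate, even if linearization needs a dynamic extension.

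Two questions remain. 1) With several inputs and no bound on the effort, the rank test for $\mathcal J$ is necessary and the test for $\mathcal A$ is sufficient; we have not found the exact condition. 2) Proposition 2 describes the optimal rate through norms, and it would be useful to approximate that rate efficiently, for instance with the set-theoretic methods of [6].
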